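# Under conglomerability, two conditional lower previsions generate every coherent set of desirable gambles as a marginal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coherent sets of desirable gambles can carry information that no conditional lower prevision on the same space records. We prove that this gap closes when the space may be refined and conglomerability is required. Every coherent set of desirable gambles, on any possibility space, is a marginal of the conglomerable natural extension of two coherent conditional lower previsions. One conditional lower prevision is not enough in general, nor is any family on finite partitions. If the original space is finite, and the refinement and the assessments are countable, the sets obtained are exactly the coherent $\mathbf\Sigma^1_2$ sets. For countably many assessments on two partitions of a countable space, the existence of the conglomerable natural extension is a $\mathbf\Pi^1_2$-complete problem. The usual iteration that computes this extension for sets of desirable gambles can need $\omega_1$ steps.

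## 1. Introduction

**Background and motivation.** The behavioural theory of imprecise probability of Williams [13] and Walley [12] has two languages: sets of desirable gambles and conditional lower previsions. Miranda and Zaffalon [6] worked out the translation between them for finite conditioning partitions, and found that the first language is strictly richer. Already on two points, different coherent sets of desirable gambles can induce the same conditional and unconditional lower previsions [6, Example 10].

Their paper ends with two problems. One is to study equal expressivity on infinite spaces. The other is to admit infinite partitions, and in particular to determine how much harder inference becomes under the axiom of *conglomerability*. This axiom declares a gamble desirable when it is desirable contingent on each element of a partition.

These problems have been pursued separately. Work on expressivity has identified classes of desirable gambles that ordinary probabilities can represent, by means of full Archimedeanity [14] or of even convexity and related conditions [4, 11]. To reach all coherent sets, one passes to richer objects, such as lexicographic probabilities [1] or filters of probabilities [2].

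On the side of conglomerability, Miranda, Zaffalon and de Cooman [9] introduced the *conglomerable natural extension*. They approximated it by an increasing sequence of models, and left open whether the sequence attains it in the limit. A theory for several partitions was developed in [7], and [8] showed that the sequence for lower previsions can have infinitely many distinct terms.

**Problems and contributions.** We show that the two problems are closely linked. A subject may be uncertain about more than the variable of interest, with values in $\Omega$. He may then assess conditional lower previsions on a larger space $\Omega\times Z$ and deduce, using conglomerability, which gambles on $\Omega$ are desirable. We ask:

1. Which sets of desirable gambles on $\Omega$ arise in this way?
2. How hard is the deduction?

After the preliminaries in Section 2, we answer the first question in Section 3: *all* coherent sets arise, and two conditional lower previsions suffice (Theorem 1). With infinitely many partitions, even precise and finitely supported conditional probabilities suffice (Theorem 2). In Section 4 we take $\Omega$ finite and allow only countably many states and assessments. The sets that arise are then exactly the coherent ones in the projective class $\mathbf\Sigma^1_2$ (Theorem 3).

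Section 5 answers the second question for countable spaces. Theorem 4 gives the exact complexity of the existence of the conglomerable natural extension. Corollary 1 gives a negative answer to the limit question of [9] for sets of desirable gambles. We do not treat the version of that question for lower previsions.

Section 6 contains our conclusions. Auxiliary results are stated in Appendix A, and all proofs are in Appendix B.

## 2. Desirability, conditional lower previsions and conglomerability

### 2.1. The two models

A *gamble* on a non-empty set $X$ is a bounded real function, and $\mathcal L(X)$ is the set of all gambles, with supremum norm $\|\cdot\|$. We identify events with their indicators and write $\mathbb I_x$ for the indicator of $\{x\}$. A gamble $f$ is *supported by* $B$ if $f=Bf$.

A set $\mathcal D\subseteq\mathcal L(X)$ is *coherent* if it excludes $0$, contains every other non-negative gamble, and is closed under addition and under multiplication by positive numbers. It *induces*, for non-empty $B\subseteq X$,
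$$\underline P(f|B):=\sup\{\mu: B(f-\mu)\in\mathcal D\}.\tag{1}$$
This is a coherent lower prevision on $B$: it is superadditive, positively homogeneous and at least $\inf_Bf$ [6, Theorem 6]. For $B=X$ we denote it by $\underline P_{\mathcal D}$. Note that
$$\underline P_{\mathcal D}(f)\ge0\ \text{ if }f\in\mathcal D,\qquad \underline P_{\mathcal D}(f)\le0\ \text{ if }f\notin\mathcal D.\tag{2}$$

A conditional lower prevision $\underline P(\cdot|\mathcal B)$ specifies $\underline P(f|B)$ for all $B$ in a partition $\mathcal B$ and all $f$ in some domain. Put $G(f|B):=B(f-\underline P(f|B))$ and $G(f|\mathcal B):=\sum_{B\in\mathcal B}G(f|B)$.

Separately coherent conditional lower previsions $\underline P_j(\cdot|\mathcal B_j)$ are *coherent* [12, Section 7.1] if the following holds. For any indices $j_0,\dots,j_n$, gambles $f_0,\dots,f_n$ in the corresponding domains and $B_0\in\mathcal B_{j_0}$, the gamble
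$$\sum_{k=1}^nG_{j_k}(f_k|\mathcal B_{j_k})-G_{j_0}(f_0|B_0)\tag{3}$$
has non-negative supremum on $B_0$, or on some $B\in\mathcal B_{j_k}$ with $k\geq1$ and $Bf_k\ne0$.

### 2.2. The conglomerable natural extension

By a *cone* we mean a set of gambles that contains all non-negative gambles, zero included, and is closed under addition and under multiplication by positive numbers. A cone contains every gamble that dominates one of its elements.

*Definition 1* (**Conglomerability**). Let $\mathcal A$ be a family of pairwise disjoint non-empty events, called *blocks*. For a cone $\mathcal K$, let
$$\mathcal K^{\mathcal A}:=\{f\in\mathcal L(X): f\text{ is supported by }\textstyle\bigcup\mathcal A,\ Bf\in\mathcal K\text{ for all }B\in\mathcal A\}.$$
We call $\mathcal K$ *closed under* $\mathcal A$ if $\mathcal K^{\mathcal A}\subseteq\mathcal K$. A coherent set $\mathcal D$ is *conglomerable* with respect to a partition $\mathcal B$ if $\mathcal D\cup\{0\}$ is closed under $\mathcal B$.

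An *assessment* is a pair $(g,B)$ with $g$ supported by $B$. It states that $g+\varepsilon B$ is desirable for every $\varepsilon>0$, and we call these gambles its *generators*. As in [6, Section 5], a conditional lower prevision stands for the assessments $(G(f|B),B)$. If $\underline P(\cdot|B)$ is coherent and defined on all gambles, its generators are the gambles $g=Bg$ with $\underline P(g|B)>0$.

*Definition 2* (**Scheme**). A *scheme* consists of families $\mathcal A_j$ of disjoint blocks and a set of assessments on these blocks. Its *closure* is the smallest cone that contains the generators and is closed under every $\mathcal A_j$.

*Definition 3* (**Conglomerable natural extension** [7, 9]). Consider assessments on the blocks of some partitions. Their *conglomerable natural extension* is the smallest coherent set that contains their generators and is conglomerable with respect to each of the partitions.

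This extension exists exactly when the closure $\mathcal K$ satisfies $\mathcal K\cap-\mathcal K=\{0\}$, and it is then $\mathcal K\setminus\{0\}$. Omitting conglomerability gives the ordinary *natural extension*. For finite partitions the two coincide.

## 3. Equal expressivity

We identify a gamble on $\Omega$ with the corresponding gamble on $\Omega\times Z$. The *marginal* of $\mathcal F\subseteq\mathcal L(\Omega\times Z)$ is then $\mathcal F\cap\mathcal L(\Omega)$.

*Definition 4* (**Expressibility**). Conditional lower previsions on $\Omega\times Z$ *express* a set $\mathcal D\subseteq\mathcal L(\Omega)$ if their conglomerable natural extension exists and has marginal $\mathcal D$.

For a singleton $Z$ and finite partitions, this is the equal expressivity of [6, Definition 16]. The next example shows what an infinite $Z$ adds.

*Example 1.* Let $\Omega:=\{1,2\}$ and
$$\mathcal D_0:=\{f:f(1)+f(2)>0\}\cup\{f:f(2)=-f(1)>0\}.$$
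This is the set of [6, Example 10] that cannot be recovered from the lower previsions it induces.

On $\Omega\times\mathbb N$ define the mass function $m(\omega,n):=m_nQ_n(\{\omega\})$. Here $Q_n$ is the probability with $Q_n(\{2\})=\frac12+\frac1{n+3}$, while $m_n:=2^n$ for odd $n$ and $m_n:=2^{-n}$ for even $n$. The sets $\Omega\times\{n,n+1\}$, together with $\Omega\times\{0\}$, form two partitions. Define conditional previsions on them by Bayes' rule.

By Lemma 4 in Appendix A, the conglomerable natural extension exists and contains every finitely supported gamble with positive $m$-integral. Take $f\in\mathcal D_0$. Then $2^nQ_n(f)\to\infty$. For large odd $N$, the part of $f$ on $\{n\le N\}$ therefore has positive integral, and the remaining part is desirable by conglomerability. So the marginal includes $\mathcal D_0$. It equals $\mathcal D_0$, which is a maximal coherent set. ♦

Our main result is that nothing about $\Omega$ or $\mathcal D_0$ is needed for such a representation, provided that imprecision is allowed.

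**Theorem 1.** *Let $\mathcal D$ be a coherent set of desirable gambles on an arbitrary non-empty set $\Omega$. There are a set $Z$, two partitions $\mathcal B_1,\mathcal B_2$ of $\Omega\times Z$, and coherent conditional lower previsions $\underline P_1(\cdot|\mathcal B_1),\underline P_2(\cdot|\mathcal B_2)$ on $\mathcal L(\Omega\times Z)$ that express $\mathcal D$.*

The proof starts from a net of probabilities under which a non-zero gamble is desirable exactly when its expectation is eventually positive. The early losses must be compensated by the later gains. The difficulty is that conglomerability might let the subject compensate all losses by postponing them for ever. We prevent this by subjecting the compensations to a family of boundedness tests, which they can all pass only if the losses eventually stop.

The theorem fails with one partition, without conglomerability, or with countable partitions.

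**Proposition 1.**

1. *The set $\mathcal D_0$ is not expressed by a single conditional lower prevision.*
2. *It is not the marginal of the ordinary natural extension of any family of conditional lower previsions. In particular, no family on finite partitions expresses it.*
3. *On $\Omega=\mathbb N$, the natural extension of $\{\mathbb I_0-\mathbb I_n:n\ge1\}$ is coherent, but it is not expressed by finitely many conditional lower previsions on countable partitions.*

If the number of partitions is unrestricted, one can dispense with imprecision and use a single improper prior.

**Theorem 2.** *Let $\mathcal D$ be a coherent set of desirable gambles on any $\Omega$. There are a set $Z$, a function $m:\Omega\times Z\to[0,\infty)$ and partitions $(\mathcal B_d)_{d\in\mathcal D}$ of $\Omega\times Z$ with the following properties. The function $m$ has finite non-empty support in each block, and the conditional linear previsions obtained from it by Bayes' rule are coherent and express $\mathcal D$.*

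## 4. Countable models

The spaces in Theorems 1 and 2 are large. We now ask what can be expressed by countably many numbers.

*Definition 5* (**Countable model**). A *countable model* is a finite collection of conditional lower previsions, with countable domains, on a countable space.

We use standard notions of descriptive set theory [5]. In a Polish space, the *analytic* sets are the projections of Borel sets, and the *coanalytic* sets are their complements. The $\mathbf\Sigma^1_2$ sets are the projections of coanalytic sets, and the $\mathbf\Pi^1_2$ sets are their complements. Both classes strictly include the analytic and the coanalytic sets, and they differ from each other. A set in one of these classes is *complete* if every subset of $2^{\mathbb N}$ in the class is its preimage under a continuous map.

**Theorem 3.** *Let $\Omega$ be finite and let $\mathcal D\subseteq\mathbb R^\Omega$ be coherent. The following are equivalent:*

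1. *$\mathcal D$ is expressed by a countable model.*
2. *$\mathcal D$ is expressed by a countable model made of two coherent conditional lower previsions.*
3. *$\mathcal D$ is a $\mathbf\Sigma^1_2$ set.*

General inductive definitions with analytic rules are known to reach the class $\mathbf\Sigma^1_2$ [3]. The theorem shows that addition and conglomerability alone produce every coherent set in it, including every coherent Borel set.

*Example 2.* Let $|\Omega|=3$, and let $A$ be a subset of the circle $\{f:\|f\|_2=1,\ \sum_\omega f(\omega)=\frac12\}$. Put
$$\mathcal D_A:=\Big\{f:\sum_\omega f(\omega)>\tfrac12\|f\|_2\Big\}\cup\{cf:f\in A,\ c>0\}.$$
This set is coherent, by the strict convexity of the Euclidean norm, and it meets the circle in $A$. If $A$ is $\mathbf\Sigma^1_2$ but not analytic, then $\mathcal D_A$ is not analytic either, and yet a countable model expresses it. ♦

## 5. Computing the conglomerable natural extension

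We first consider whether the extension exists at all.

**Theorem 4.** *Let $(g_n,B_n)_{n\in\mathbb N}$ be assessments on the blocks of two partitions of a countable space. The set of those $z\subseteq\mathbb N$ for which $\{(g_n,B_n):n\in z\}$ has a conglomerable natural extension is $\mathbf\Pi^1_2$. For a suitable choice of the space, the partitions and the assessments, it is $\mathbf\Pi^1_2$-complete.*

This rules out a broad class of consistency criteria. Existence cannot be characterised in the form "there are countably many real numbers such that, for all sequences of gambles, a given Borel condition holds", because such a statement is $\mathbf\Sigma^1_2$.

Next we consider the iteration of [9], for partitions $\mathcal B_1,\dots,\mathcal B_m$, and continue it transfinitely. Let $\mathcal K_0$ be the smallest cone containing the generators. Put
$$\mathcal K_{\alpha+1}:=\mathcal K_\alpha+\mathcal K_\alpha^{\mathcal B_1}+\dots+\mathcal K_\alpha^{\mathcal B_m},\tag{4}$$
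and take unions at limit ordinals. For countable partitions the closure is $\mathcal K_{\omega_1}$, because countably many countable ordinals have a countable supremum. This bound is optimal.

**Corollary 1.**

1. *There is a countable model, made of two coherent conditional lower previsions, whose conglomerable natural extension exists but is not reached at any countable stage of (4).*
2. *For every countable ordinal $\alpha$ there are countably many assessments, on two partitions of a countable space, that have no conglomerable natural extension although $\mathcal K_\alpha\setminus\{0\}$ is coherent.*
3. *There are a coherent set $\mathcal R$ on a countable space and a single partition for which $\mathcal R$ has a smallest conglomerable coherent superset, but the iteration started at $\mathcal R\cup\{0\}$ does not reach it at any countable stage.*

## 6. Conclusions

The information by which desirability exceeds conditional lower previsions can always be described probabilistically. Under conglomerability, it is the trace left on $\Omega$ by two conditional lower previsions on a finer space. Without conglomerability no refinement achieves this in general. The choice between Williams' and Walley's views of that axiom therefore decides whether the two languages are equally expressive up to refinement.

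The same strength makes inference hard, and Theorem 4 locates the difficulty exactly on countable spaces. Our results do not settle whether conglomerability is a requirement of rationality. They also leave open whether the two conditional lower previsions in Theorem 1 can always be chosen linear.

## Appendix A. Additional results

### A.1. Reduction to two coherent conditional lower previsions

The coherence claim in the first lemma is essentially Walley's [12, Appendix F].

**Lemma 1.** *Suppose that some assessments on partitions $\mathcal B_j$ have a conglomerable natural extension $\mathcal F$. Let $\underline P_j(\cdot|\mathcal B_j)$ be induced by $\mathcal F$ through (1), on a domain that contains the assessed gambles and the indicators of the blocks. Then the $\underline P_j(\cdot|\mathcal B_j)$ are coherent and their conglomerable natural extension is $\mathcal F$.*

Call a cone *consistent* if $0$ is its only non-positive element.

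**Lemma 2.** *Consider a scheme on $Y$ with families $\mathcal A_1,\dots,\mathcal A_m$ and closure $\mathcal K$. For each $y\in Y$, let $\underline Q_y$ be a coherent lower prevision on $\mathcal L(\Omega)$. There is a scheme on $\Omega\times Y\times\{1,\dots,m\}$, whose families are two partitions $\mathcal B_1,\mathcal B_2$, with closure $\widehat{\mathcal K}$ such that:*

*(a) $\widehat{\mathcal K}\setminus\{0\}$ is coherent if and only if $\mathcal K$ is consistent.*

*(b) If $f\in\mathcal L(\Omega)$, $g\in\mathcal K$ and $g(y)<\underline Q_y(f)$ for all $y$, then $f\in\widehat{\mathcal K}$.*

*(c) If $\mathcal K$ is consistent and $f\in\mathcal L(\Omega)\cap\widehat{\mathcal K}$, then the gamble $y\mapsto\underline Q_y(f)$ is in $\mathcal K$.*

*(d) If $\mathcal K$ is consistent, every element of $\widehat{\mathcal K}$ supported by a block of $\mathcal B_1$ is non-negative or dominates a generator.*

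*The partitions depend only on $\Omega$, $Y$ and the $\mathcal A_j$. The new scheme has one assessment for each old one, and further assessments that do not depend on the old ones. The latter can be taken countable in number if $\Omega$ is finite and $Y$ is countable.*

### A.2. Separation and approximation

The next lemma is the idea behind the representation by filters in [2].

**Lemma 3.** *Let $\mathcal D$ be coherent, $J\subseteq\mathcal D$ finite and $h\notin\mathcal D\cup\{0\}$. There is a finitely supported probability $Q_{J,h}$ with $Q_{J,h}(h)<0$ and $Q_{J,h}(d)>0$ for all $d\in J$.*

**Lemma 4.** *Let $Y_0,Y_1,\dots$ be disjoint finite non-empty sets. Let $m$ be a strictly positive mass function on their union, with $m(Y_{2N})\to0$, and write $m(g)$ for the integral. Consider the blocks $Y_n\cup Y_{n+1}$, in two families according to the parity of $n$, with previsions given by Bayes' rule. The closure contains every finitely supported $g$ with $m(g)>0$. Each of its non-zero elements $g$ satisfies*
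$$\liminf_N m\big((Y_0\cup\dots\cup Y_{2N})g\big)>0.$$

The following two lemmas are classical in substance. The first rests on lexicographic separation (see [1], and [10] for part (b)). The second is the argument used to prove that analytic sets are capacitable [5].

**Lemma 5.** *Let $\Omega$ be finite and $\mathcal D\subseteq\mathbb R^\Omega$ coherent.*

*(a) There are probabilities $Q_n$ on $\Omega$ such that $2^nQ_n(f)\to\infty$ for all $f\in\mathcal D$.*

*(b) If $\lambda$ is a finite measure and $\varphi$ is a bounded measurable map with values in $\mathcal D$ almost everywhere, then $\int\varphi\,d\lambda\in\mathcal D\cup\{0\}$.*

We write $s$ for finite binary sequences and $\sigma,\nu$ for finite sequences of natural numbers. Length is denoted by $|\cdot|$, extension by $\supseteq$, and the first $n$ terms of $x$ by $x|n$. We put $[s]:=\{x\in2^{\mathbb N}:x\supseteq s\}$.

**Lemma 6.** *Let $C\subseteq2^{\mathbb N}$ be coanalytic. There are sets $E_\sigma\subseteq2^{\mathbb N}$ that depend only on the first $|\sigma|$ coordinates and decrease as $\sigma$ is extended, with $E_\emptyset=2^{\mathbb N}$, such that:*

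*(a) For $x\in C$, the tree $T_x:=\{\sigma:x\in E_\sigma\}$ has no infinite branch.*

*(b) If a finite Borel measure $\lambda$ is not concentrated on $C$, then $\inf_n\lambda(E_{\beta|n})>0$ for some $\beta\in\mathbb N^{\mathbb N}$.*

### A.3. A countable scheme that recognises a coanalytic set

Fix $C$ and the $E_\sigma$ as in Lemma 6, a finite set $\Omega$, and gambles $q_s$ on $\Omega$ with $-2\le q_s\le1$. List the finite sequences of natural numbers without repetition as $\sigma_0,\sigma_1,\dots$, with $|\sigma_n|\le n$.

The space $Y_C$ consists of:

- the *test points* $t_\sigma$ and $p_{\sigma,l}$, for $0\le l\le|\sigma|$;
- the points $v_s$, and the points $r_{\omega,n}$ for $\omega\in\Omega$ and $n\in\mathbb N$.

Put $t:=t_\emptyset$. Let $s^-$ be $s$ without its last term, with the convention $v_{\emptyset^-}:=t$. There are four kinds of block.

- The pair $\{p_{\sigma,l},p_{\sigma,l+1}\}$, for $l<|\sigma|$, carries the probability $(\frac23,\frac13)$. Two assessments suffice to specify it.
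- $A_\sigma:=\{t_\sigma,p_{\sigma,|\sigma|}\}\cup\{t_{\sigma i}:i\in\mathbb N\}$ carries the assessment $(\mathbb I_{t_\sigma}-A_\sigma,A_\sigma)$. It makes every $g=A_\sigma g$ with $g(t_\sigma)>0$ desirable.
- $H_\nu:=\{t_\nu\}\cup\{p_{\sigma,|\nu|}:\sigma\supseteq\nu\}$ carries no assessment.
- $L_n:=\{v_s,v_{s^-}:|s|=n\}\cup\{r_{\omega,n}:\omega\in\Omega\}\cup\{p_{\sigma_n,0}\}$ carries the assessments $(o_s,L_n)$ for $|s|=n$. Here
$$o_s:=\mathbb I_{v_{s^-}}-\mathbb I_{v_s}+\sum_\omega q_s(\omega)\mathbb I_{r_{\omega,n}}+\chi_s\mathbb I_{p_{\sigma_n,0}},$$
where $\chi_s:=1$ if $[s]\subseteq E_{\sigma_n}$ and $\chi_s:=0$ otherwise.

The $H_\nu$ form one disjoint family. Each of the other kinds forms two, according to the parity of $l$, $|\sigma|$ or $n$. Let $\mathcal K_C$ be the closure of this scheme.

To bound $\mathcal K_C$ from above, put
$$\Phi_\sigma(k):=\sum_{l\le|\sigma|}2^{-l}k(p_{\sigma,l}),\qquad\Lambda_\beta(k):=\liminf_n\Phi_{\beta|n}(k)\quad(\beta\in\mathbb N^{\mathbb N}).$$
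Let $\mathcal T$ be the cone of the gambles $k$ that are non-negative off the test points, have $\Lambda_\beta(k)\ge0$ for all $\beta$, and satisfy at least one of the following conditions:

(T1) $\Lambda_\beta(k)>0$ for some $\beta$.

(T2) For every $\sigma$, the vector $\big(k(t_{\sigma|0}),k(t_{\sigma|1}),\dots,k(t_\sigma),\Phi_\sigma(k)\big)$ is lexicographically non-negative.

For numbers $\mu_s\ge0$, let $o(\mu):=\sum_s\mu_so_s$. This sum is finite at each point, possibly unbounded, and non-negative on the test points. Let $\mathcal K^\sharp$ be the cone of the gambles $g$ such that $g\ge o(\mu)+k$ for some $\mu$ and some $k\in\mathcal T$.

**Lemma 7.**

*(a) $\mathcal K^\sharp$ is consistent, is closed under the seven families, and includes $\mathcal K_C$.*

*(b) Let $g\ge o(\mu)+k$ with $k\in\mathcal T$, and let $g(v_s)\le0$ for all but finitely many $s$. Then the measures $\lambda_n:=\sum_{|s|=n}\mu_s\delta_{s00\cdots}$ converge weakly to a finite measure $\lambda$ on $2^{\mathbb N}$, and $\Lambda_\beta(g)\ge\inf_n\lambda(E_{\beta|n})$ for all $\beta$.*

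*(c) For every $x\in C$ there is $g\in\mathcal K_C$ such that $g(r_{\omega,n})<q_{x|n}(\omega)+4^{-n}$ for all $\omega,n$, and $g<0$ at all remaining points other than $t$.*

## Appendix B. Proofs

*Proof of Lemma 1.* The new generators belong to $\mathcal F$ by (1). For an original assessment $(g,B)$ we have $\underline P_j(g|B)\ge0$, so $g+\varepsilon B\ge G_j(g|B)+\varepsilon B$. Hence the two schemes have the same closure.

Suppose that coherence fails. Then (3) is at most $-(n+1)\varepsilon_B$ on each of the relevant blocks $B$, for some $\varepsilon_B\in(0,1]$, and it vanishes outside them. Therefore
$$G_{j_0}(f_0|B_0)-\varepsilon_{B_0}B_0\ \ge\ \sum_{k=1}^n\ \sum_{B\in\mathcal B_{j_k},\,Bf_k\ne0}\big(G_{j_k}(f_k|B)+\varepsilon_BB\big).$$
The right-hand side is in $\mathcal F\cup\{0\}$ by conglomerability. So $G_{j_0}(f_0|B_0)-\frac12\varepsilon_{B_0}B_0\in\mathcal F$, contrary to (1). □

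*Proof of Lemma 2.* Let $\mathcal B_1$ consist of the sets $X_y:=\Omega\times\{y\}\times\{1,\dots,m\}$, with lower previsions
$$\underline R_y(u):=\underline Q_y\Big(\frac1m\sum_{l=1}^mu(\cdot,y,l)\Big).$$
If $\Omega$ is finite, it is enough to assess the rational-valued $u=X_yu$ with $\underline R_y(u)\ge0$. Indeed, every generator of $\underline R_y$ dominates one of their generators.

Let $\mathcal B_2$ consist of the sets $\Omega\times B\times\{j\}$, where $B\in\mathcal A_j$ or $B$ is a singleton outside $\bigcup\mathcal A_j$. For $g\in\mathcal L(Y)$, let $g^j(\omega,y,l)$ be $mg(y)$ if $l=j$ and $0$ otherwise. Then
$$\underline R_y(u+g^j)=\underline R_y(u)+g(y).$$
Replace each old assessment $(g,B)$, with $B\in\mathcal A_j$, by $(g^j,\Omega\times B\times\{j\})$.

*A lower bound for $\widehat{\mathcal K}$.* Write $h\lhd g$ if at each $y$ either $h(y)<g(y)$ or $h(y)=g(y)=0$. In that case $g^l-h^j\in\widehat{\mathcal K}$ for all $j,l$, by closure under $\mathcal B_1$.

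Let $\mathcal N$ be the set of those $g$ for which $h^j\in\widehat{\mathcal K}$ for some $h\lhd g$ and some $j$. Replacing $h$ by $(h+g)/2$, we may require this for all $j$. So $\mathcal N$ is a cone. It contains each generator $g+\varepsilon B$, with $h=g+\varepsilon B/2$.

Let $g\in\mathcal N^{\mathcal A_j}$. Choose $h_B\lhd Bg$ with $h_B^j\in\widehat{\mathcal K}$, and put $h:=\sum_{B\in\mathcal A_j}B\max\{h_B,g-1\}$. Then $h$ is bounded and $h\lhd g$. Moreover $Bh\ge h_B$, because $h_B\le0$ off $B$. Closure under $\mathcal B_2$ gives $h^j\in\widehat{\mathcal K}$, so $g\in\mathcal N$.

Thus $\mathcal K\subseteq\mathcal N$, and $g^1\in\widehat{\mathcal K}$ for all $g\in\mathcal K$. This proves the direct implication in (a). It also proves (b), since there $f-g^1\in\widehat{\mathcal K}$ by closure under $\mathcal B_1$.

*An upper bound for $\widehat{\mathcal K}$.* Let $\mathcal K$ be consistent. Call $g\in\mathcal K$ a *witness* for $u$ if, for each $y$,
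$$g(y)<\underline R_y(u),\qquad\text{or}\qquad g(y)=0\text{ and }u\ge0\text{ on }X_y.$$
In both cases $g(y)\le\underline R_y(u)$. The gambles that have a witness form a cone $\mathcal M$. It contains the generators, with witnesses $0$ and $g+\varepsilon B/2$, respectively.

If $u\in\mathcal M$ is supported by $X_y$, its witness is non-positive off $y$. By consistency it is non-negative at $y$. So
$$\underline R_y(u)>0\quad\text{or}\quad u\ge0.\tag{5}$$
Hence $0$ is a witness for every element of $\mathcal M^{\mathcal B_1}$.

Now take $u\in\mathcal M^{\mathcal B_2}$ and fix $j$. The part of $u$ on the added singleton blocks with last coordinate $j$ is in $\mathcal M^{\mathcal B_1}$. For $B\in\mathcal A_j$, let $g_B$ be a witness for the part of $u$ on $\Omega\times B\times\{j\}$. Then $g_B\le0$ off $B$ and $g_B\le\|u\|$. So
$$\sum_{B\in\mathcal A_j}B\max\{g_B,-\|u\|-1\}$$
belongs to $\mathcal K^{\mathcal A_j}\subseteq\mathcal K$, and it is a witness for the sum of these parts. Adding over $j$ gives $u\in\mathcal M$. Therefore $\widehat{\mathcal K}\subseteq\mathcal M$, which yields (c) and, by (5), also (d).

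Finally, suppose that $u$ and $-u$ have witnesses $g$ and $g'$. Then $g+g'\le0$, with strict inequality wherever one of them satisfies the first alternative. By consistency this never happens. So $u\geq0$ and $-u\geq0$, and (a) follows. □

*Proof of Lemma 3.* Suppose not. Then the convex hull of the vectors $((d(\omega))_{d\in J},-h(\omega))$, for $\omega\in\Omega$, misses the open positive orthant. By separation there are $c_d,c\ge0$, not all zero, with $\sum_dc_dd\le ch$. If all the $c_d$ vanish, then $h\ge0$. Otherwise $ch\in\mathcal D$, so $c>0$ and $h\in\mathcal D$. Both cases are excluded. □

*Proof of Lemma 4.* Let $g$ be supported by $Y_0\cup\dots\cup Y_N$, with $m(g)>0$. For $N\le1$ it is a generator. For $N>1$, subtract a gamble supported by $Y_{N-1}\cup Y_N$ that agrees with $g$ on $Y_N$ and has integral $m(g)/2$, and use induction.

The gambles that satisfy the displayed inequality form, together with $0$, a cone that contains the generators. A non-zero element of this cone supported by a block has positive integral. Let $g\ne0$ be a bounded sum of such elements over one family. Its integral over $Y_0\cup\dots\cup Y_{2N}$ differs by at most $m(Y_{2N})\|g\|$ from its integral over the blocks of the family included in that set. The latter is non-decreasing in $N$ and eventually positive. So the cone is closed under both families. □

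*Proof of Lemma 5.* Let $S\subseteq\mathbb R^r$ be convex with $0\notin S$. Choose a unit vector $e_1$ with $e_1\cdot S\ge0$, and repeat the choice within $e_1^\perp$ for $S\cap e_1^\perp$. This produces an orthonormal basis in which every element of $S$ is lexicographically positive.

(a) Take $S=\mathcal D$ and $u_n:=\sum_kn^{-k}e_k$. Then $\liminf_nn^ru_n\cdot f>0$ for all $f\in\mathcal D$. Since $\mathbb I_\omega\in\mathcal D$, the bounded vectors $u_n$ are eventually positive. Normalise them, and choose the first few $Q_n$ arbitrarily.

(b) We may assume that $\lambda$ is a probability. If its mean $\bar\varphi:=\int\varphi\,d\lambda$ is not in $\mathcal D$, take $S=\mathcal D-\bar\varphi$. Each successive coordinate of $\varphi-\bar\varphi$ is almost everywhere non-negative and has integral zero, so it vanishes almost everywhere. Then $\varphi=\bar\varphi\notin\mathcal D$ almost everywhere, a contradiction. □

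*Proof of Lemma 6.* The complement of $C$ is the projection of a closed set $F\subseteq2^{\mathbb N}\times\mathbb N^{\mathbb N}$. For $|\sigma|=n$, let $S_\sigma$ be the set of those $x$ such that $(x,y)\in F$ for some $y$ with $y|n\le\sigma$ coordinatewise. For $n\ge1$, put $E_\sigma:=\bigcup_{x\in S_\sigma}[x|n]$.

(a) Suppose $x\in E_{\beta|n}$ for all $n$. Then there are $(x_n,y_n)\in F$ with $x_n\to x$ and $y_n|n\le\beta|n$. A subsequence of $(y_n)$ converges, by the diagonal argument. Hence $x\notin C$.

(b) The $S_\sigma$ are analytic, hence $\lambda$-measurable, and $S_{\sigma i}$ increases to $S_\sigma$ as $i\to\infty$. We can therefore choose $\beta$ recursively with $\lambda(S_{\beta|n})>\lambda(S_\emptyset)/2>0$ for all $n$. □

*Proof of Lemma 7.* (a) The generators belong to $\mathcal K^\sharp$. Those on the pairs and on the $A_\sigma$ satisfy (T2) and have $\Lambda_\beta=0$, while those on $L_n$ dominate some $o_s$.

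An element of $\mathcal K^\sharp$ supported by the test points belongs to $\mathcal T$, because $o(\mu)\ge0$ there. For the first three kinds of block it is thus enough to show that $\mathcal T$ is closed. Let $k\in\mathcal T^{\mathcal A}$, for one of these families $\mathcal A$. If all the pieces $Bk$ satisfy (T2), then so does $k$, since each vector in (T2) involves finitely many points.

- For a family of pairs, the pieces have $\Lambda_\beta=0$, so they satisfy (T2). Then $\Phi_\sigma(k)\ge0$ for all $\sigma$, and $k\in\mathcal T$.
- For a family of blocks $A_\sigma$, the pieces again satisfy (T2). Also $|\Phi_\sigma(k)|\le2^{-|\sigma|}\|k\|$, so $\Lambda_\beta(k)=0$ and $k\in\mathcal T$.
- For the blocks $H_\nu$, the number $\Lambda_\beta(H_\nu k)$ is $2^{-l}\liminf_nk(p_{\beta|n,l})$ if $\nu=\beta|l$, and zero if $\nu$ is not an initial segment of $\beta$. Fatou's lemma gives $\Lambda_\beta(k)\ge\sum_l\Lambda_\beta(H_{\beta|l}k)\ge0$. So $k$ satisfies (T1) if some piece does, and (T2) otherwise.

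Next let $g\ge o(\mu)+k$ be supported by $L_n$, with $n\ge1$. Then $k\le0$ at every test point other than $p_{\sigma_n,0}$. So (T1) fails, and (T2) gives $k(t_\sigma)=0$ for all $\sigma$ and $k(p_{\sigma_n,0})\ge0$. From $g(t)=0$ we get $\mu_\emptyset=0$. For all $s$ we have
$$g(v_s)\ge\mu_{s0}+\mu_{s1}-\mu_s,\tag{6}$$
and so $\mu_s=0$ whenever $|s|<n$. On $L_n$, both $k$ and the $o_s$ with $|s|>n$ are non-negative. Hence $g\ge\sum_{|s|=n}\mu_so_s$. A sum of such gambles over distinct $n\ge1$ dominates some $o(\mu')$, and the single block $L_0$ is covered by additivity. So $\mathcal K^\sharp$ is closed under all seven families, and includes $\mathcal K_C$.

Finally, let $0\ge g\ge o(\mu)+k$. Then $k\le0$ on the test points, so (T2) holds and forces $k=0$ there. As above, $\mu_\emptyset=0$, and (6) gives $\mu=0$. Hence $g=0$.

(b) By (6), $\mu_s\ge\mu_{s0}+\mu_{s1}$ for all long $s$. For such $s$, the numbers $\lambda_n([s])$ decrease for $n\ge|s|$. Their limits are additive, and so define a finite Borel measure $\lambda$. It is the weak limit of the $\lambda_n$, and $\lambda([s])\le\mu_s$ for long $s$. Consequently $\Phi_\sigma(g)\ge\Phi_\sigma(k)+\lambda(E_\sigma)$ for all but finitely many $\sigma$. The claim follows from $\Lambda_\beta(k)\ge0$.

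(c) For $\nu\in T_x$ of length $d$, put
$$h_\nu:=\mathbb I_{t_\nu}-\sum_{\sigma\in T_x,\ \sigma\supseteq\nu}\mathbb I_{p_{\sigma,d}}.$$
This gamble has norm one and is supported by $H_\nu$. We have
$$h_\nu=3\sum_{\nu i\in T_x}h_{\nu i}+\sum_{\sigma\in T_x,\ \sigma\supsetneq\nu}\big(3\mathbb I_{p_{\sigma,d+1}}-\mathbb I_{p_{\sigma,d}}\big)+\Big(\mathbb I_{t_\nu}-\mathbb I_{p_{\nu,d}}-3\sum_{\nu i\in T_x}\mathbb I_{t_{\nu i}}\Big).$$
The second term is in $\mathcal K_C$ by closure under a family of pairs, and the third by the assessment on $A_\nu$. The first is in $\mathcal K_C$ if all the $h_{\nu i}$ are. Induction on the well-founded tree $T_x$ gives $h_\emptyset\in\mathcal K_C$.

With $\gamma_n:=16^{-n-1}$, define
$$g':=\sum_\sigma(3\mathbb I_{t_\sigma}-2A_\sigma)+\sum_\sigma\sum_{l<|\sigma|}4^{l-|\sigma|}\big(3\mathbb I_{p_{\sigma,l+1}}-\mathbb I_{p_{\sigma,l}}\big),$$
$$g'':=\sum_n\Big(o_{x|n}+\gamma_n\sum_{|s|=n}o_s+\frac{\gamma_n}2L_n\Big).$$
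Splitting the sums by parity shows that both gambles are in $\mathcal K_C$.

The gamble $g'$ is negative at every test point other than $t$, and $g'(p_{\sigma_n,0})\le-4^{-|\sigma_n|}\le-4^{-n}$. For $|s|=n$ we have $g''(v_s)=-\frac12\gamma_n+\frac52\gamma_{n+1}<0$. Since $(2^n+1)\gamma_n<4^{-n}$, we also have
$$g''(r_{\omega,n})<q_{x|n}(\omega)+4^{-n},\qquad(g''+h_\emptyset)(p_{\sigma_n,0})<4^{-n}.$$
So $g:=h_\emptyset+g'+g''$ has the required properties. □

*Proof of Theorem 1.* We construct a scheme with five families and apply Lemma 2.

*Step 1: the weights.* Let $I$ be the set of pairs $i=(J,h)$ as in Lemma 3, and put $Q_i:=Q_{J,h}$. Write $(J,h)\ge(J',h')$ when $J\supseteq J'$. This preorder is directed. Since $\mathcal D$ is infinite, a cofinal set remains cofinal after finitely many elements are removed.

Let $W$ be the set of the functions $w:I\times I\to[1,\infty)$ that are bounded on each of the sets
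$$U_j:=\{(i,k):i\not\ge j,\ k\ge j\},\qquad j\in I.$$
We need the following property.

(W) *If $I_0\subseteq I$ is cofinal, $\kappa:I_0\to I$ and $\delta:I_0\to(0,\infty)$, then $\sup_{i\in I_0}\delta(i)w(i,\kappa(i))=\infty$ for infinitely many $w\in W$.*

To see this, choose distinct $i_n\in I_0$ with $i_n\ge\kappa(i_l)$ for all $l<n$. If $\kappa(i_l)\ge j$, then $i_n\ge j$ for all $n>l$. So each $U_j$ contains at most one of the pairs $(i_n,\kappa(i_n))$. Let $w$ be $1+n/\delta(i_n)$ at the $n$-th pair and $1$ elsewhere. Then $w,2w,3w,\dots$ are as required.

*Step 2: the scheme.* Let $Y$ consist of distinct points $a_i,b_{iw},c_{ikw},e_{ikw}$, for $i,k\in I$ and $w\in W$. The points with first index $i$ form *row* $i$, and those with index $w$ form *sheet* $w$. Put
$$\ell_i(g):=\sup_{j\in I}\ \inf\{g(c_{ikw}):k\ge j,\ w\in W\}.$$
This is a coherent lower prevision because $I$ is directed. The families, and the lower previsions on their blocks, are as follows.

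| Family | Blocks | Lower prevision of $g$ |
|---|---|---|
| 1 | $A_i=\{a_i\}\cup\{b_{iw}:w\in W\}$ | $g(a_i)$ |
| 2 | $B_i=\{a_i\}\cup\{c_{ikw}:k\in I,w\in W\}$ | $\frac12\big(g(a_i)+\ell_i(g)\big)$ |
| 3 | $C_{ikw}=\{c_{ikw},e_{ikw}\}$ | $\dfrac{w(i,k)g(c_{ikw})+g(e_{ikw})}{w(i,k)+1}$ |
| 4 | $E_w=\{b_{iw},e_{ikw}:i,k\in I\}$ | $\inf_ig(b_{iw})$ |
| 5 | $H_w=\{b_{iw},c_{ikw}:i,k\in I\}$ | no assessment |

Let $\mathcal K$ be the closure.

*Step 3: a cone $\mathcal K^*$.* Call $g$ *good* on a block of families 1–4 if its lower prevision there is positive. Call it good on $H_w$ if
$$\inf_ig(b_{iw})>0\quad\text{and}\quad\inf_{i,k}w(i,k)g(c_{ikw})>-\infty.$$
Goodness is preserved by sums, by positive multiples, and by passing to a larger gamble.

Let $\mathcal K^*$ be the cone of the gambles $g\ge g_1+\dots+g_5$, where the gamble $g_r$ vanishes outside family $r$ and is zero or good on each of its blocks. It contains the generators.

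Fix such a decomposition. We have $g_1(a_i)\ge0$, with equality only if $g_1$ vanishes on row $i$. Call $w$ *active* if $g_4$ or $g_5$ is non-zero on sheet $w$. In that case $\inf_i(g_4+g_5)(b_{iw})>0$. The conditions on $g_3$ and $g_5$ and the boundedness of $g_4$ give constants $M_w<\infty$ such that
$$w(i,k)g(c_{ikw})+g(e_{ikw})\ \ge\ w(i,k)g_2(c_{ikw})-M_w\qquad\text{for all }i,k.\tag{7}$$
For inactive $w$ we take $M_w=0$.

**Claim.** *Let $i_0\in I$ and $w_0\in W$. Suppose that $g\le0$ at all points $b_{iw},c_{ikw},e_{ikw}$ with $i\ne i_0$ and $w\ne w_0$, and that $I_0:=\{i\ne i_0:g(a_i)\le0\}$ is cofinal. Then no $w\ne w_0$ is active, and $g_1,g_2$ vanish on every row $i\in I_0$.*

Suppose that $w\ne w_0$ is active, and let $i\in I_0$. Then $g_1(b_{iw})<0$. It follows in turn that $g_1(a_i)>0$, $g_2(a_i)<0$ and $\ell_i(g_2)>0$. So there are $\kappa(i)\in I$ and $\delta(i)>0$ with $g_2(c_{i\kappa(i)v})\ge\delta(i)$ for all $v\in W$. By (7),
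$$\delta(i)v(i,\kappa(i))\le M_v\qquad\text{for all }i\in I_0\text{ and }v\ne w_0.$$
This contradicts (W).

Now let $i\in I_0$. Applying (7) on an inactive sheet other than $w_0$ gives $\ell_i(g_2)\le0$. Also $g_2(a_i)\le-g_1(a_i)\le0$. So $g_2$ is not good on $B_i$, and therefore vanishes there. Then $g_1(a_i)=0$, and the claim is proved.

*Step 4: $\mathcal K\subseteq\mathcal K^*$.* We show that any $g\in\mathcal K^*$ supported by a block is non-negative or good on that block. This makes $\mathcal K^*$ closed under each family, because a bounded sum of such gambles dominates its restriction to the blocks on which it is good.

Suppose first that the block lies in row $i$. The claim applies with $i_0=i$ and every $w_0$, so $g_4=g_5=0$.

- If the block is $A_i$, then (7) gives $\ell_i(g_2)\le0$. Hence $g_2(a_i)\ge0$, and $g\ge g_1$ on $A_i$.
- If it is $B_i$, then $g_3(e_{ikw})\le0$ for all $k,w$. Hence $g_3(c_{ikw})\ge0$, and $g\ge g_2$ on $B_i$.
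- If it is $C_{ikw}$, then $g_2(a_i)\le0$, and (7) on another sheet gives $\ell_i(g_2)\le0$. Hence $g_2$ vanishes on row $i$, and $g\ge g_3$ on $C_{ikw}$.

Suppose next that the block is $E_w$ or $H_w$. The claim applies with $w_0=w$ and every $i_0$, so $g_1=g_2=0$.

- Let $w$ be inactive. Then $g(b_{iw})\ge0$. Also $g$ vanishes at one point of each $C_{ikw}$, and by (7) it is non-negative at the other. So $g\ge0$.
- Let $w$ be active. Then $\inf_ig(b_{iw})>0$. If the block is $H_w$, (7) also gives $w(i,k)g(c_{ikw})\ge-M_w$. So $g$ is good.

Moreover, $\mathcal K^*$ is consistent. If $g\in\mathcal K^*$ and $g\le0$, the claim applies with all $i_0,w_0$, so $g\ge g_3$. Then $g_3\le0$, which forces $g_3=0$ and $g=0$.

*Step 5: the marginal.* Apply Lemma 2 with $\underline Q_{a_i}:=Q_i$, and with $\underline Q_y:=\underline P_{\mathcal D}$ at all other points. By part (a), $\mathcal F:=\widehat{\mathcal K}\setminus\{0\}$ is coherent.

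Let $h\notin\mathcal D\cup\{0\}$ and put $g(y):=\underline Q_y(h)$. By (2), $g\le0$ off the points $a_i$. Also $g(a_i)<0$ on the cofinal set of the indices $i=(J,h)$. If $g$ were in $\mathcal K^*$, the claim would give $g(a_i)\ge0$ for all these $i$ other than $i_0$. So $g\notin\mathcal K$, and $h\notin\mathcal F$ by Lemma 2(c).

Conversely, let $f\in\mathcal D$. Put $j:=(\{f\},-1)$, so that $Q_i(f)>0$ for $i\ge j$, and let $M:=\|f\|+2$. Define four gambles, equal to zero where no value is given:

- $u_1(a_i):=Q_i(f)/2$ for $i\ge j$, $u_1(a_i):=1$ for $i\not\ge j$, and $u_1(b_{iw}):=-2$;
- $u_2(a_i):=-M$ for $i\not\ge j$, and $u_2(c_{ikw}):=M+1$ for $(i,k)\in U_j$;
- $u_4(b_{iw}):=\frac12$ and $u_4(e_{ikw}):=-1$;
- $u_5(b_{iw}):=1$ and $u_5(c_{ikw}):=-u_2(c_{ikw})-1/w(i,k)$.

The first three are in $\mathcal K$ by closure under families 1, 2 and 4.

For $u_5$, fix $w$. Since $w$ is bounded on $U_j$, there is a real $N_w>\sup_{i,k}w(i,k)|u_5(c_{ikw})|$. Then $H_wu_5$ is the sum of two gambles on sheet $w$. The first equals $u_5$ at the points $c$ and $N_w$ at the points $e$; it is in $\mathcal K$ by closure under family 3. The second equals $-N_w$ at the points $e$ and $1$ at the points $b$; it is a generator on $E_w$. So $H_wu_5\in\mathcal K$. Since $u_5$ is bounded, closure under family 5 gives $u_5\in\mathcal K$.

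The sum $u_1+u_2+u_4+u_5$ is smaller than $Q_i(f)$ at each $a_i$ and negative at every other point. By (2) and Lemma 2(b), $f\in\mathcal F$.

So $\mathcal F$ has marginal $\mathcal D$. Lemma 1 supplies the two coherent conditional lower previsions. □

*Proof of Proposition 1.* Let $f:=(-1,1)\in\mathcal D_0$. We begin with statement 2.

(2) Suppose that $f\ge\sum_{k=1}^n(g_k+\varepsilon_kB_k)$ for some generators. Outside $\bigcup_kB_k$ we have $f\ge0$, and hence $f=1$. With $\delta:=\min\{1,\varepsilon_1/2,\dots,\varepsilon_n/2\}$ we get $f-\delta\ge\sum_k(g_k+\varepsilon_kB_k/2)$. So the marginal contains $f-\delta$, which is not in $\mathcal D_0$.

(1) For a block $B$, let $\mathcal C_B$ be the smallest cone containing the generators on $B$. The closure is $\{u:Bu\in\mathcal C_B\text{ for all }B\}$. Suppose that the marginal is $\mathcal D_0$, and fix $B$. Then $Bf\in\mathcal C_B$, and the preceding argument, applied within $B$, gives $B(f-\delta)\in\mathcal C_B$ for some $\delta>0$. Since $\delta/2-f\in\mathcal D_0$, also $B(\delta/2-f)\in\mathcal C_B$. So the closure contains $-\delta B/2$, a contradiction.

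(3) The set is coherent, because every positive combination of the gambles $f_n:=\mathbb I_0-\mathbb I_n$ is positive at $0$. Each of its elements has finitely many negative values.

Suppose it is expressed on countable partitions $\mathcal B_1,\dots,\mathcal B_m$, with closure $\mathcal K$. Let $\underline E(\cdot|B)$ be induced by $\mathcal K\setminus\{0\}$, and enumerate each partition. Let $\mathcal S_j$ consist of the gambles $u$ such that $Bu=0$ or $\underline E(u|B)>0$ for each $B\in\mathcal B_j$. Let $\mathcal C_j^n$ consist of the elements of $\mathcal K^{\mathcal B_j}$ that vanish on the first $n$ blocks of $\mathcal B_j$.

For fixed $n$, consider the gambles that dominate an element of $\sum_j(\mathcal S_j+\mathcal C_j^n)$. They form a cone included in $\mathcal K$ that contains the generators. It is closed under each $\mathcal B_j$: the first $n$ pieces are handled by additivity, and the remainder lies in $\mathcal C_j^n$. So this cone is $\mathcal K$.

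We can therefore write $f_n\ge\sum_j(s_{nj}+c_{nj})$ with $s_{nj}\in\mathcal S_j$ and $c_{nj}\in\mathcal C_j^n$. Choose $\varepsilon_n>0$ with $\sum_{n,j}\varepsilon_n(1+\|s_{nj}\|+\|c_{nj}\|)<\infty$. Coherent lower previsions are superadditive and norm-continuous, so $\sum_n\varepsilon_ns_{nj}\in\mathcal S_j$. The series $\sum_n\varepsilon_nc_{nj}$ is a finite sum on each block of $\mathcal B_j$, so it is in $\mathcal K$. Hence $\sum_n\varepsilon_nf_n\in\mathcal K$. This gamble has infinitely many negative values, a contradiction. □

*Proof of Theorem 2.* Let $Z$ be the set of pairs $(J,h)$ in Lemma 3. By recursion on $|J|$, choose positive multiples $m_{J,h}$ of $Q_{J,h}$ so large that
$$m_{J,h}(d)+m_{J\setminus\{d\},h}(d)>0\qquad\text{for all }d\in J.$$
Put $m(\omega,J,h):=m_{J,h}(\{\omega\})$. Let $\mathcal B_d$ consist of the sets $\Omega\times\{(J\setminus\{d\},h),(J\cup\{d\},h)\}$. The gamble $d$ has positive prevision on every block of $\mathcal B_d$, so the closure includes $\mathcal D$.

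For finite $J_0\subseteq\mathcal D$, partition $\Omega\times Z$ into *$J_0$-cells* according to the values of $J\setminus J_0$ and $h$. The function $m$ has finite support in each cell. Let $\mathcal M_{J_0}$ be the cone of the gambles $u$ such that $Su\ge0$ or $m(Su)>0$ for every $J_0$-cell $S$. These cones increase with $J_0$. Their union $\mathcal M$ is thus a cone that contains the generators, and $\mathcal M\cap-\mathcal M=\{0\}$.

A block $B\in\mathcal B_d$ lies in a single $J_0$-cell as soon as $d\in J_0$. So $Bu\in\mathcal M$ implies $Bu\ge0$ or $m(Bu)>0$, and $\mathcal M^{\mathcal B_d}\subseteq\mathcal M_{\{d\}}$. Hence $\mathcal M$ includes the closure, and the conglomerable natural extension exists.

A gamble $h\notin\mathcal D\cup\{0\}$ has negative integral on every cell with last coordinate $h$, so $h\notin\mathcal M$. The marginal is therefore $\mathcal D$. The induced conditional lower previsions dominate the given linear ones, and so equal them. They are coherent by Lemma 1. □

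*Proof of Theorem 3.* Clearly (2) implies (1).

(1)⇒(3). Let $X$ be the countable space. Then $\mathcal L(X)$ is a Borel subset of $\mathbb R^X$, and $\mathcal K_0$ is analytic. A gamble $u$ is in the closure exactly when it labels the root of a countable well-founded tree of gambles in which each label satisfies one of these conditions:

- it belongs to $\mathcal K_0$;
- it is the sum of the labels of its two children;
- its children are labelled by its restrictions to all the blocks of one of the partitions.

Indeed, such roots are in the closure by induction on the tree, and they form a cone that is closed under the partitions. The conditions on the labels are analytic, and well-foundedness is coanalytic. So the closure is $\mathbf\Sigma^1_2$, and so is $\mathcal D$.

(3)⇒(2). Let $\Delta:=[-1,1]^\Omega$. The set $\mathcal D\cap\Delta$ is the projection of a coanalytic subset of $\Delta\times2^{\mathbb N}$, and this product is a continuous image of $2^{\mathbb N}$. So $\mathcal D\cap\Delta=\varphi(C)$ for a coanalytic $C\subseteq2^{\mathbb N}$ and a continuous $\varphi:2^{\mathbb N}\to\Delta$. Build the scheme of Appendix A.3 with
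$$q_s(\omega):=\min_{x\in[s]}\varphi(x)(\omega)-2^{-|s|}.$$

Add new points $y_1,y_2,\dots$ and put $y_0:=t$. On them place the scheme of Lemma 4, with $Y_n=\{y_n\}$ and with masses $2^n$ for odd $n$ and $2^{-n}$ for even $n$. Its closure $\mathcal S$ is consistent.

We claim that the combined scheme has the consistent closure $\mathcal K_C+\mathcal S$, where gambles are extended by zero. Let $g\in\mathcal K_C$ and $g'\in\mathcal S$. If $g+g'$ is supported by $Y_C$, then $g'$ is supported by $\{t\}$. So $g'\ge0$ and $g+g'\in\mathcal K_C$. The symmetric statement holds too, and so the sum is closed under all the families. If $g+g'\le0$, then one of $g,g'$ is non-positive at $t$, and hence everywhere. It must be zero, and then so must the other. This proves the claim.

Apply Lemma 2 with the point mass at $\omega$ for $r_{\omega,n}$, the probability $Q_n$ of Lemma 5(a) for $y_n$ with $n\ge1$, and $\underline P_{\mathcal D}$ at all other points. We obtain countably many assessments on two partitions of a countable space, with a conglomerable natural extension $\mathcal F$. By Lemma 1 it remains to show that $\mathcal F$ has marginal $\mathcal D$.

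Let $f\in\mathcal D$. After rescaling, $f=\varphi(x)$ with $x\in C$. Take $g$ from Lemma 7(c), so that $g(r_{\omega,n})<f(\omega)$. Choose $N\ge1$ with $Q_n(f)>0$ for all $n\ge N$. Let $g'$ equal $-\|g\|-2$ at $y_0,\dots,y_{N-1}$, equal $Q_{N'}(f)/2$ at $y_{N'}$, and vanish elsewhere. For large odd $N'$ its integral is positive, so $g'\in\mathcal S$. Now $g+g'$ satisfies the hypothesis of Lemma 2(b), and $f\in\mathcal F$.

Conversely, suppose that $h\in\mathcal L(\Omega)$ belongs to $\mathcal F$ but not to $\mathcal D$. By Lemma 2(c) and (2), there is $g\in\mathcal K_C$ with $g(r_{\omega,n})=h(\omega)$ and with $g\le0$ at all points $p_{\sigma,l}$ and $v_s$. Write $g\ge o(\mu)+k$, and take $\lambda$ from Lemma 7(b). Since $\Lambda_\beta(g)\le0$ for all $\beta$, Lemma 6(b) shows that $\lambda$ is concentrated on $C$. The values at the points $r_{\omega,n}$ give
$$h\ \ge\ \sum_{|s|=n}\mu_sq_s\ \longrightarrow\ \int\varphi\,d\lambda,$$
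by weak convergence and the uniform continuity of $\varphi$. By Lemma 5(b) the integral is in $\mathcal D\cup\{0\}$. Since $h\ne0$, we get $h\in\mathcal D$, a contradiction. □

*Proof of Theorem 4.* The description of the closure by trees is uniform in $z$. The extension fails to exist exactly when the closure contains both $u$ and $-u$ for some $u\ne0$. This is a $\mathbf\Sigma^1_2$ condition on $z$, which proves the first statement.

For the second, let $S\subseteq2^{\mathbb N}$ be $\mathbf\Sigma^1_2$-complete. For $a\in2^{\mathbb N}$ put $V_a:=\{x:x(2i)=a(i)\text{ for all }i\}$. There is a coanalytic $C$ such that $a\in S$ if and only if $C\cap V_a\ne\emptyset$.

Build the scheme of Appendix A.3 for a singleton $\Omega$, writing $r_n$ for $r_{\omega,n}$. Take $q_s:=-1$ if $[s]$ meets $V_a$, and $q_s:=0$ otherwise. Add a family with the single block $R:=\{t\}\cup\{r_n:n\in\mathbb N\}$, and the assessment $(-\mathbb I_t,R)$.

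The blocks do not depend on $a$. The assessments are selected from a fixed countable list, and the selection is continuous in $a$. Lemma 2 preserves both features. By its part (a), it is enough to prove that the closure is consistent if and only if $a\notin S$.

Let $x\in C\cap V_a$. The gamble $g$ of Lemma 7(c) is negative off $t$ and has $\sup_ng(r_n)<0$. For $c$ large and then $\varepsilon$ small, $g+c(\varepsilon R-\mathbb I_t)$ is negative everywhere. So the closure is inconsistent.

Now let $C\cap V_a=\emptyset$. Put
$$\mathcal U:=\{0\}\cup\{u=Ru:\liminf_nu(r_n)>0\}.$$
The cone $\mathcal K^\sharp+\mathcal U$ contains the generators. Consider an element $g=g_0+u$ of it with $u\ne0$. Suppose that $g\le0$, or that $g$ is supported by a block other than $R$.

Write $g_0\ge o(\mu)+k$. Lemma 7(b) applies to $g_0$, and $\limsup_ng_0(r_n)<0$. Let $V^n$ be the union of the sets $[s]$ with $|s|=n$ that meet $V_a$. Since $g_0(r_n)\ge-\lambda_n(V^n)$, we have $\eta:=\liminf_n\lambda_n(V^n)>0$. The clopen sets $V^n$ decrease to $V_a$. So $\lambda(V^l)=\lim_n\lambda_n(V^l)\ge\eta$ for all $l$, and $\lambda(V_a)\ge\eta$.

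Thus $\lambda$ is not concentrated on $C$. By Lemmas 6(b) and 7(b), $\Lambda_\beta(g)=\Lambda_\beta(g_0)$ is non-negative for all $\beta$ and positive for some. So $g$ is neither non-positive nor supported by a finite block $L_n$. In the remaining cases it is supported by the test points, and so belongs to $\mathcal T$.

We have shown that every element of $\mathcal K^\sharp+\mathcal U$ that is non-positive, or supported by a block other than $R$, lies in $\mathcal K^\sharp$. By Lemma 7(a), $\mathcal K^\sharp+\mathcal U$ is consistent and closed under the seven families. It is trivially closed under $\{R\}$. Hence it includes the closure, which is therefore consistent. □

*Proof of Corollary 1.* On a countable space, (4) uses only projections and countable intersections. So if $\mathcal K_0$ is analytic, then so is $\mathcal K_\alpha$ for every countable $\alpha$. The same holds jointly in the parameter $z$ of Theorem 4.

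(1) Take the model constructed in the proof of Theorem 3 for a non-analytic $\mathbf\Sigma^1_2$ set $\mathcal D_A$ from Example 2. Its closure $\mathcal K$ is not analytic, so it differs from every $\mathcal K_\alpha$ with $\alpha$ countable.

(2) Use the complete instance in Theorem 4. The set of those $z$ for which $\mathcal K_\alpha\cap-\mathcal K_\alpha=\{0\}$ is coanalytic. It includes the set of those $z$ for which the extension exists, and the latter is not coanalytic. So the inclusion is strict.

(3) For the model in (1), put $\mathcal R:=(\mathcal K_0+\mathcal K_0^{\mathcal B_1})\setminus\{0\}$. This is a coherent analytic set. Let $\mathcal K'\subseteq\mathcal K$ be the smallest cone that includes $\mathcal R$ and is closed under $\mathcal B_2$. By Lemma 2(d),
$$(\mathcal K')^{\mathcal B_1}\subseteq\mathcal K_0^{\mathcal B_1}\subseteq\mathcal K'.$$
So $\mathcal K'=\mathcal K$, and $\mathcal K\setminus\{0\}$ is the smallest coherent superset of $\mathcal R$ that is conglomerable with respect to $\mathcal B_2$. It is not analytic, whereas every countable stage of the iteration started at $\mathcal R\cup\{0\}$ is. □
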